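# Lamellar global minimizers near half filling for optimal control with $L^p$ cost, $p\in[0,1)$, and small $H^1$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of a semilinear elliptic equation with $L^p$ control cost, $p\in[0,1)$, bounds $a\le u\le b$ with $a\le0<b$, and $H^1$ regularization is studied in dimension $n\ge2$. The data are spatially homogeneous, the relaxed optimal control is nondegenerate and close to $b/2$, and the regularization weight is small but fixed. It is proved that on every flat torus the cost per unit volume is at least that of a periodic control depending on one variable, whose support consists of equally spaced parallel slabs. Equality holds only for rotations and translates of this control. Hence these are all the global minimizers whenever their period fits the domain. A stability estimate and the asymptotics of the period and of the cost are obtained as well.

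**Key words.** $L^0$ minimization, sparse optimal control, global optimality, pattern formation, calibration, needle decomposition

**AMS subject classifications.** 49J20, 49K20, 49Q20, 35B36

## 1. Introduction

Control costs of the form $\int|u|^p$ with $p\in[0,1)$ are used to obtain controls with small support. They are not weakly lower semicontinuous, and optimal controls need not exist. Ito and Kunisch [11] proposed two remedies. Relaxation gives a generalized control, which need not be sparse on the set where the adjoint state takes its threshold value. An $H^1$ term restores existence, but the problem stays nonconvex, and the algorithm in [11] yields stationary points of a smoothed version. Optimality conditions, algorithms, and unsolvable instances are studied further in [4, 18].

This leaves open what the regularized optimal control is when the unregularized problem has no solution. It has to imitate the relaxed control by a fine mixture of active and inactive regions, and the optimality system does not say which mixture is best. We answer this question for spatially homogeneous data, under bounds $a\le u\le b$, when the relaxed control is nondegenerate and close to $b/2$ and the regularization weight is small. The best pattern is exactly one-dimensional and periodic. This holds at fixed positive weight, in every dimension $n\ge2$, and with smallness conditions that do not depend on the size of the domain.

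The question belongs to the theory of energy-driven pattern formation. Periodicity in one dimension was proved by Müller [15]. In higher dimensions, uniform distribution of the Ohta–Kawasaki energy was shown in [1], and stripes were obtained asymptotically for a transport model in [16]. Exact stripes are known for anisotropic functionals [7], also with diffuse interfaces [6] or a volume constraint [8], and for certain isotropic kernels near a critical coupling [9]. The closest results are the recent papers [17] and [2]. They prove global minimality of lamellae for the sharp-interface Ohta–Kawasaki and Yukawa energies at symmetric composition, the second one by a calibration and in every dimension.

All of these exact results in higher dimensions concern a quadratic interaction energy. Our state equation is nonlinear, and the cost is a general function of the state. Even for a linear equation with quadratic tracking, the interaction is of order $-4$ rather than $-2$. Moreover, our interfaces are diffuse, and the $L^p$ cost has no symmetry between the two phases, not even at half filling. Bending an interface therefore changes its energy to first order.

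The paper is organized as follows. Section 2 states the results, and section 3 constructs the one-dimensional candidate. Section 4 proves a sharp inequality on intervals with log-concave weights. Section 5 contains an estimate for the eikonal equation, which shows that the total first-order effect of bending is in fact of second order. In section 6 the two are combined by a state-dependent calibration and Klartag's needle decomposition [13]. The use of transport rays to bound interfacial energies is due to earlier work; see [5, 16].

## 2. $L^p$ optimal control with $H^1$ regularization: Main results

Let $\Omega$ be a flat torus of dimension $n\ge2$, that is, $\mathbb R^n$ modulo an arbitrary lattice. Functions on $\Omega$ are identified with periodic functions. Let $p\in[0,1)$, $\beta>0$, $a\le0<b$, and $0^0=0$. We consider

$$
(P_\alpha)\qquad
\begin{cases}
\min\ J_\alpha(u)=\displaystyle\int_\Omega\Big(\ell(y)+\frac\alpha2|\nabla u|^2+\beta|u|^p\Big)dx,\\[2mm]
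-\Delta y+g(y)=u,\qquad u\in H^1(\Omega),\quad a\le u\le b .
\end{cases}
$$

This is problem (3.1) of [11] for $p=0$, and its analogue for $p>0$, with the regularization of [11, sections 4 and 5]. Put $\tau=\beta b^{p-1}$ and assume the following.

**(A1)** $\ell,g\in C^2(\mathbb R)$, $g'>0$, and $g(\mathbb R)=\mathbb R$.

**(A2)** The function $\ell+\tau g$ has a unique minimizer $\bar y$ on $[g^{-1}(a),g^{-1}(b)]$, with $\kappa:=(\ell+\tau g)''(\bar y)>0$ and $\theta:=g(\bar y)/b\in(0,1)$.

By (A1) and the maximum principle, each admissible control has a unique state $y\in C^1(\Omega)$, and $a\le g(y)\le b$. Let $j_0=(\ell+\tau g)(\bar y)$. Since $\int u=\int g(y)$,

$$
J_\alpha(u)-j_0|\Omega|=\int_\Omega\Big(\big[(\ell+\tau g)(y)-j_0\big]+\big[\beta|u|^p-\tau u\big]+\frac\alpha2|\nabla u|^2\Big)dx. \tag{2.1}
$$

Both brackets are nonnegative. The first vanishes identically only for $u\equiv\theta b$, and the second vanishes only for $u\in\{0,b\}$. Thus for $\alpha=0$ the infimum $j_0|\Omega|$ is approached by oscillating controls and is not attained. The relaxed control is $\theta b$. We set

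$$
\gamma=\int_0^b\sqrt{2(\beta u^p-\tau u)}\,du,\qquad B_\theta=\frac{\theta^2(1-\theta)^2\,(1+2\theta(1-\theta))}{720}.
$$

**Theorem 2.1.** *There is $\delta=\delta(n,p)>0$ with the following property. Assume* (A1), (A2), *and $|\theta-\frac12|<\delta$. Then there is $\alpha_0>0$, independent of $\Omega$, such that for each $\alpha\in(0,\alpha_0)$ there are numbers $j_\alpha$ and $\lambda_\alpha>0$ and an even, $\lambda_\alpha$-periodic Lipschitz function $u_\alpha:\mathbb R\to[0,b]$ satisfying* (i)–(iv).

(i) *On $[0,\lambda_\alpha/2]$, the function $u_\alpha$ vanishes on a first interval, increases strictly on a second interval of length $O(\sqrt\alpha)$, and equals $b$ on a third.*

(ii) *For every flat torus $\Omega$ and every admissible $u$,*
$$
J_\alpha(u)\ge j_\alpha|\Omega| .
$$
*Equality holds if and only if $u$ is a* lamella, *that is, $u(x)=u_\alpha(\nu\cdot x+x_0)$ with $|\nu|=1$ and $x_0\in\mathbb R$.*

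(iii) *Let $r,\epsilon_0>0$. Consider the points $x\in\Omega$ such that, for every lamella $u^*$, the mean of $|u-u^*|$ over $B(x,r\lambda_\alpha)$ exceeds $\epsilon_0$. They form a set of measure at most*
$$
C\alpha^{-2/5}\big(J_\alpha(u)-j_\alpha|\Omega|\big),
$$
*where $C$ is independent of $\alpha$, $\Omega$, and $u$.*

(iv) *The period $\lambda_\alpha$ is continuous in $\alpha$, and as $\alpha\to0$,*
$$
\lambda_\alpha\sim\Big(\frac{\gamma}{\kappa b^2B_\theta}\Big)^{1/5}\alpha^{1/10},\qquad
j_\alpha-j_0\sim\frac52\big(\kappa b^2B_\theta\gamma^4\big)^{1/5}\alpha^{2/5}.
$$

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, consider $(P_\alpha)$ on a box $\Omega=\prod_i(0,l_i)$, with homogeneous Neumann conditions for the state.*

(a) *If $\alpha<\alpha_0$ and some $l_i$ is an integer multiple of $\lambda_\alpha/2$, then the global minimizers are exactly the lamellae that are even with respect to all faces. For each box this occurs along a sequence $\alpha_k\to0$.*

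(b) *As $\alpha\to0$ through all values, $\min J_\alpha=j_\alpha|\Omega|+o(\alpha^{2/5})$. For minimizers, extended by reflection, the measure of the exceptional set in* (iii) *tends to zero.*

*Example 2.3.* Let $p=0$, $b=1$, $g(y)=y$, and $\ell(y)=\frac12(y-y_d)^2$ with a constant target $y_d$. Then $\theta=y_d-\beta$, so the results apply to an open interval of targets. For $y_d=\beta+\frac12$ we find
$$
\lambda_\alpha\sim4(50\alpha\beta)^{1/10},\qquad j_\alpha-j_0\sim\tfrac1{12}(50\alpha\beta)^{2/5}.
$$

## 3. The one-dimensional profile

### 3.1. Scaling

Define $h$, $\varepsilon$, and $e_0$ by
$$
h^5=\frac{15\gamma\sqrt\alpha}{2\kappa b^2},\qquad \varepsilon=\frac{2\alpha}{\kappa h^6},\qquad e_0=\frac{\kappa b^2h^4}{8}.
$$
Both $\varepsilon$ and $e_0$ are constant multiples of $\alpha^{2/5}$. We replace $x$, $y$, $u$ by $hx$, $\bar y+\frac b2h^2y$, $\frac b2(1+u)$ and divide (2.1) by $e_0h^n$. On the dilated torus $\mathbb T$ the problem becomes

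$$
\mathcal J(u)=\int_{\mathbb T}\Big(L(y)+\frac\varepsilon2|\nabla u|^2+\frac{W(u)}{\varepsilon}\Big)dx,\qquad -\Delta y+G(y)=u,\qquad \frac{2a}b-1\le u\le1. \tag{3.1}
$$

Here $W(u)=w_p\big(|\tfrac{1+u}2|^p-\tfrac{1+u}2\big)$, with $w_p$ determined by $\int_{-1}^1\sqrt{2W}=\frac{16}{15}$. Note that $W(u)\ge c(1-u^2)$ on $[-1,1]$. As $\alpha\to0$, we have $L\to y^2$ and $G\to2\theta-1$ in $C^2_{\rm loc}$. Therefore
$$
\varsigma:=\varepsilon+\|G\|_{C^2[-2,2]}+\|L-y^2\|_{C^2[-2,2]}\longrightarrow|2\theta-1| .
$$
In sections 3 and 4, the positive constants $c,C$ depend only on $p$, and $o(1)$ refers to $\varsigma\to0$.

### 3.2. Construction

With $r=1-|t|$, the limiting state and adjoint state are the odd functions given by
$$
Y_0'=r,\qquad \psi_0'=r-r^3/3 .
$$
They satisfy $-Y_0''=\operatorname{sign}t$ and $-\psi_0''=2Y_0$.

Let $\mathcal Z$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at $\pm1$. For $Z\in\mathcal Z$ and small $\varepsilon$ put
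$$
P=\sqrt{2(W-\varepsilon Z)},\qquad T(z)=\varepsilon\int_0^z\frac{dz'}{P(z')},\qquad \sigma=\int_{-1}^1P .
$$
Then $P=(1+O(\varepsilon))\sqrt{2W}$, $P(\pm1)=0$, and $|T|\le C\varepsilon$. Let $U$ be the inverse of $T$ on the *layer* $[T(-1),T(1)]$, extended by $\pm1$. Thus $\varepsilon U'=P(U)$ a.e.

**Lemma 3.1.** *For small $\varsigma$ there are $Z\in\mathcal Z$, numbers $t_-<0<t_+$, and functions $Y,\psi$ such that*
$$
\begin{gathered}
-Y''+G(Y)=U,\qquad -\psi''+G'(Y)\psi=L'(Y),\qquad Y'(t_\pm)=\psi'(t_\pm)=0,\\
Z'=-\psi\circ T,\qquad \int_{t_-}^{t_+}2Y'\psi'\,dt=\sigma .
\end{gathered} \tag{3.2}
$$
*As $\varsigma\to0$, we have $t_\pm\to\pm1$ and $(Y,\psi)-(Y_0,\psi_0)\to0$ in $C^1$, and in $C^3$ outside the layer.*

*Proof.* Fix $Z\in\mathcal Z$ and solve the two differential equations on $[-\frac32,\frac32]$ with initial values at $0$. The four initial values and $t_\pm$ are to be determined by six equations:
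$$
Y'(t_\pm)=0,\qquad \psi'(t_\pm)=0,\qquad \int_{-1}^1\psi(T(z))\,dz=0,\qquad \int_{t_-}^{t_+}2Y'\psi'=\sigma .
$$
Near the data of $(Y_0,\psi_0)$, this system converges in $C^1$, uniformly in $Z$, to the system with $U=\operatorname{sign}t$, $T=0$, $G=0$, $L=y^2$, and $\sigma=\frac{16}{15}$.

With $l=Y'(0)$, the limit system reduces successively to
$$
t_\pm=\pm l,\qquad 4lY(0)=0,\qquad \psi'(0)=\tfrac23l^3,\qquad \psi(0)=0,\qquad \tfrac{16}{15}l^5=\tfrac{16}{15}.
$$
Its solution is thus nondegenerate. For small $\varsigma$ there is a unique solution in a fixed neighborhood of it. This solution depends continuously on $Z$ and has the stated convergence properties.

The fifth equation gives $|\psi\circ T|\le C\varepsilon$. Hence $z\mapsto-\int_{-1}^z\psi\circ T$ belongs to $\mathcal Z$. Schauder's theorem gives a fixed point of the resulting map of $\mathcal Z$ into itself. ∎

Fix any such fixed point. The functions $Y'$ and $\psi'$ are positive in $(t_-,t_+)$ and have simple zeros at the ends. For $u\in[-1,1]$ define
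$$
m=\frac{\psi'}{Y'},\qquad k=2Y'\psi',\qquad
\Lambda(u,t)=\int_{U(t)}^u\big(\psi(T(z))-\psi(t)\big)dz\ge0,
$$
$$
\mathcal M(u)=\frac\varepsilon2|\nabla u|^2+\frac{P(u)^2}{2\varepsilon}.
$$
Lemma 3.1 and the formula $m'=(\psi''-mY'')/Y'$ show that $m\in C^1[t_-,t_+]$, that $m\to m_0:=1-r^2/3$ uniformly, and that $|m'|\le\frac23|r|+o(1)$. Since $m_0\ge\frac23$,
$$
m+\frac{m'^2}{2m}\le1+o(1). \tag{3.3}
$$
Differentiation and (3.2) show that
$$
e_*:=L(Y)+Y'\psi'-Y''\psi+Z(U) \tag{3.4}
$$
is constant.

Even reflection at $t_\pm$ extends $(U,Y)$ to a periodic control and its state. Its mean cost is $e_*$. To see this, integrate (3.4) and use $\int\mathcal M(U)=\sigma=\int k$ and $W/\varepsilon=P^2/(2\varepsilon)+Z$. In the original variables, and after a translation, this control is the function $u_\alpha$ of Theorem 2.1. We put
$$
\lambda_\alpha=2h(t_+-t_-),\qquad j_\alpha=j_0+e_0e_* .
$$

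The functions $k$ and $\varepsilon U'^2$ have equal integrals, but their first moments may differ. This is the first-order effect of bending mentioned in the introduction. To compensate for it, let
$$
V(t)=\cos\frac{\pi(t_+-t)}{t_+-t_-},\qquad \zeta=V(1-V^2).
$$
Then $\int\zeta=0$, $\int t\zeta\ge c$, and $|\zeta|\le Ck$. The limit of $k$ is even. Hence there is $\varkappa=o(1)$ such that $\tilde k:=k-\varkappa\zeta=(1+o(1))k$ satisfies
$$
\int\tilde k\,dt=\int\varepsilon U'^2dt=\sigma,\qquad \int t\,\tilde k\,dt=\int t\,\varepsilon U'^2dt. \tag{3.5}
$$

### 3.3. Stability of the layer

Let $I_0=[-\frac12,\frac12]$, $U_s=U(\cdot-s)$, and $\Lambda_0(u,t)=\int_{U(t)}^u(T(z)-t)\,dz\ge0$.

**Lemma 3.2.** *Let $u\in H^1(I_0;[-1,1])$ and $u(s)=0$, where $|s|\le\frac1{16}$. If $\varsigma$ and*
$$
D=\int_{I_0}\frac{(\varepsilon u'-P(u))^2}{2\varepsilon}\,dt
$$
*are sufficiently small, then*
$$
\sup_{I_0}|u-U_s|\le C\sqrt D,\qquad \int_{I_0}|u-U_s|\le C\varepsilon\sqrt D,\qquad \int_{I_0}\Lambda_0(u,t-s)\,dt\le C\varepsilon D .
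$$

*Proof.* Use the variable $x=(t-s)/\varepsilon$, and put $\hat T=T/\varepsilon$ and $e=u_x-P(u)$. Then $\int e^2dx=2D$. We have $PP'=W'+\varepsilon\,\psi\circ T$, $W'(1)<0$, and $\hat T'=1/P$. It follows that
$$
P(z_2)-P(z_1)\le C(z_2-z_1)-c\,\big(\hat T(z_2)-\hat T(z_1)\big)\qquad\text{for }-\tfrac12\le z_1<z_2\le1. \tag{3.6}
$$
Let $\xi=u-U_s$ and $x_1=\hat T(1)\le C$. On $[0,x_1]$, as long as $u\ge-\frac12$,
$$
(\xi^2/2)_x+c\,\xi\,(\hat T(u)-x)\le C\xi^2+|\xi e| .
$$
Gronwall's lemma shows that $u\ge-\frac12$ persists and that
$$
\sup_{[0,x_1]}\xi^2+\int_0^{x_1}\xi\,(\hat T(u)-x)\,dx\le CD .
$$
Since $\Lambda_0(u,t-s)\le\varepsilon\xi(\hat T(u)-x)$, the claims hold on this part.

For $x\ge x_1$ put $v=1-u$ and $\Pi=\int_u^1P$, and write $P$ for $P(u)$. While $v\le\frac12$,
$$
v\le CP^2,\qquad \Pi\le CvP,\qquad x_1-\hat T(u)\le CP. \tag{3.7}
$$
Thus $(v^2/2)_x=-vP-ve\le-\frac12vP+Ce^2$. This gives $\sup v^2+\int vP\le CD$, and so $v\le\frac12$ persists.

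Next, $\Pi_x\le-\frac12P^2+\frac12e^2$. We integrate this with the weights $1$ and $x-x_1\le1/\varepsilon$ and obtain
$$
\int P^2dx\le C\sqrt D,\qquad \int(x-x_1)P^2dx\le CD/\varepsilon .
$$
The claims now follow from (3.7) and $\Lambda_0(u,t-s)\le\varepsilon v\,(x-\hat T(u))$.

For $x<0$ we use the mirror images of (3.6) and (3.7). They hold for $p>0$ because $W'(z)\to+\infty$ and $P(z)\asymp(1+z)^{p/2}$ as $z\downarrow-1$. They hold for $p=0$ because $P$ is then Lipschitz and bounded away from zero on $(-1,\frac12]$, and jumps upward at $-1$. ∎

## 4. An inequality for log-concave weights

A *needle* is a bounded open interval $I$ with a positive log-concave weight $\rho$, extended by zero outside $I$. We write $\rho[E]=\int_E\rho$. For a set $E\subset I$, let $\operatorname{Per}_\rho E$ be the sum of $\rho$ over the essential boundary points of $E$ in $I$. Log-concavity implies that
$$
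t\mapsto\rho(t-x)/\rho(t)\quad\text{is nondecreasing on }I\text{ for each }x>0. \tag{4.1}
$$
In particular, $\rho[(-\infty,t)]/\rho(t)$ is nondecreasing and $\rho[(t,\infty)]/\rho(t)$ is nonincreasing.

### 4.1. Exponential weights

Let $F(t)=\frac32(1-t)^2-\frac12(1-t)^4$ on $[0,1]$, with $F=1$ for $t\le0$ and $F=0$ for $t\ge1$. This function is nonincreasing and log-concave, and
$$
\int_0^1F=\frac25,\qquad\int_0^1tF=\frac{13}{120},\qquad\int_0^1t^2F=\frac{19}{420}. \tag{4.2}
$$
The limit of $k$ is $k_0(t)=\frac43F(|t|)$. Define
$$
K_\pm(s,H)=\int_0^\infty F(x\pm s)\,e^{\pm Hx}\,dx .
$$

**Lemma 4.1.** *For every $H\in\mathbb R$,*
$$
\min\{K_-(s,H),K_+(s,H)\}\le
\begin{cases}\frac25-\frac23s^2&\text{for }0\le s\le\frac3{10},\\[1mm] \frac5{16}&\text{for }s\ge\frac3{10}.\end{cases}
$$

*Proof.* Since $K_-$ decreases and $K_+$ increases in $H$, it suffices to bound both at one value of $H$.

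We use the classical comparison with an exponential; cf. [12]. Let $\phi$ be log-concave on $(0,\infty)$ with bounded support, $A=\int\phi$, and $B=\int x\phi$. Then
$$
\int\phi\,e^{Hx}dx\le\frac{A^2}{A-HB}\qquad\text{if }HB<A. \tag{4.3}
$$
Indeed, $\phi_0=(A^2/B)e^{-Ax/B}$ has the same two moments, and $\{\phi>\phi_0\}$ is an interval. Subtracting from $e^{Hx}$ its affine interpolant at the ends of this interval shows that $\int(\phi-\phi_0)e^{Hx}\le0$.

For $s\le\frac3{10}$ take $H=120s/13$. The moments for $K_-$ are $A=\frac25+s$ and $B=\frac{13}{120}+\frac25s+\frac12s^2$. Applying (4.3) with $-H$ gives
$$
\frac25-K_-\ge\frac{s^2(31+120s)}{26+130s+240s^2+300s^3}\ge\frac23s^2 .
$$
The last step is the inequality $41+100s\ge480s^2+600s^3$, which holds for $s\le\frac3{10}$.

The moments for $K_+$ are $A=r^3(5-r^2)/10$ and $B=r^4(15-2r^2)/120$, where $r=1-s$. Now (4.3) gives
$$
\frac25-K_+\ge\frac{s^2(360-280s+115s^2+143s^3-91s^4+13s^5)}{10\,(52-104s+77s^2+60s^3-20s^4)}\ge s^2\,\frac{360-280s}{520-750s}\ge\frac23s^2 .
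$$

For $s\ge\frac3{10}$ take $H=\frac{16}5$. Then $K_-\le1/H=\frac5{16}$. With $E_j(x)=\sum_{i\ge0}x^i/(i+j)!$ we have $E_3(2.24)<0.325$ and $E_5(2.24)>0.012$. Hence
$$
K_+(s,H)\le K_+(\tfrac3{10},H)=3(0.7)^3E_3(2.24)-12(0.7)^5E_5(2.24)<0.311<\tfrac5{16}.\qquad∎
$$

### 4.2. The limit problem

For $E\subset I\subset(-1,1)$, let $S=I\cap(E\,\triangle\,(0,1))$ be the set where the phase is misplaced.

**Lemma 4.2.** *Let $(I,\rho)$ be a needle in $(-1,1)$ and let $\operatorname{Per}_\rho E<\infty$. Put $f=F(t)$ on $E$ and $f=-F(-t)$ on $E^c=I\setminus E$. Suppose that*
$$
\int_If\rho=0,\qquad\int_t^\infty f\rho\ge0\quad\text{for all }t. \tag{4.4}
$$
*Then for every nonnegative $\eta\in H^1_{\rm loc}(I)$,*
$$
\frac{16}{15}\operatorname{Per}_\rho E+\int_I\Big(-k_0-2|\psi_0|1_S+m_0\big(\eta^2+\tfrac12\eta'^2-2\eta1_S\big)\Big)\rho\ge0. \tag{4.5}
$$
*Equality implies that $I=(-1,1)$, $\rho$ is constant, $E=(0,1)$, and $\eta=0$.*

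*Proof.* Let $Q=\int_E|f|\rho=\int_{E^c}|f|\rho$. We have $|f|=1$ on $S$ and $k_0=\frac43|f|$ off $S$. Also,
$$
k_0+2|\psi_0|=\tfrac43-2Y_0^2,\qquad m_0=\tfrac23(1+|Y_0|).
$$
Thus (4.5) is equivalent to
$$
2Q+X\le\tfrac45\operatorname{Per}_\rho E,\qquad X:=\tfrac34\int_I\Big(m_0\big(2\eta1_S-\eta^2-\tfrac12\eta'^2\big)-2Y_0^21_S\Big)\rho .
$$

*Step 1: Selection of one interface.* Put
$$
M_-(t)=\int_{-\infty}^tF(-x)\rho(x)\,dx,\qquad M_+(t)=\int_t^\infty F(x)\rho(x)\,dx .
$$
If $H$ is a supergradient of $\log\rho$ at $t$, then $M_\pm(t)\le\rho(t)K_\pm(t,H)$. By Lemma 4.1 and reflection, $\min(M_-,M_+)\le\frac25\rho$ on $I$.

Choose $t^*\in I$ with $M_-(t^*)=M_+(t^*)$. By (4.1) and the monotonicity of $F$, the ratio $M_-/\rho$ is nondecreasing and $M_+/\rho$ is nonincreasing. So $M_-\le\frac25\rho$ to the left of $t^*$, and $M_+\le\frac25\rho$ to the right of it.

The boundary points of $E$ are locally finite in $I$. By (4.4), no initial segment of $I$ lies in $E$, and no final segment lies in $E^c$. Hence every component of $E$ or $E^c$ has an endpoint in $I$ with $E^c$ on its left and $E$ on its right. Let $s$ be this endpoint for a component whose closure contains $t^*$. By symmetry and scaling we may assume $s\ge0$ and $\rho(s)=1$. Put
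$$
A_+=\int_{E^c\cap\{t>s\}}|f|\rho,\qquad A_-=\int_{E\cap\{t<s\}}|f|\rho,\qquad A=A_++A_-,\qquad M=\min_\pm M_\pm(s).
$$
If $A_+>0$, let $s_1<s_2$ be the next two boundary points after $s$. Both are at least $t^*$. By (4.4),
$$
A_+\le M_+(s_2)\le M_+(s_1),\qquad\text{and so}\qquad 5A_+\le\rho(s_1)+\rho(s_2).
$$
The same argument applies to $A_-$. Moreover, $Q\le M_\mp(s)+A_\pm$. Therefore
$$
\operatorname{Per}_\rho E\ge1+5A,\qquad Q\le M+A. \tag{4.6}
$$

*Step 2: The case $M\le\frac5{16}$.* Since $m_0-2Y_0^2\le\frac{13}{18}$, pointwise maximization in $\eta$ gives $X\le\frac{13}{24}\rho[S]\le\frac{13}{24}(Q+A)$. Hence
$$
2Q+X\le\tfrac{61}{24}\cdot\tfrac5{16}+\tfrac{74}{24}A<\tfrac45+4A .
$$

*Step 3: The case $M>\mu:=\frac5{16}$.* Lemma 4.1 gives $s<\frac3{10}$. Let $H$ be a supergradient of $\log\rho$ at $s$, and put $\omega=\int_0^sm_0\rho$.

- If $H\ge0$, then $\rho\le1$ on $(0,s)$. Hence $\rho[(0,s)]\le s$ and $\omega\le\frac{23}{30}s$. Also $M\le\frac25-\frac23s^2$.
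- If $H<0$, then $\mu<K_+(s,H)\le\min\{\int_s^1F,\,1/|H|\}$. This forces $s<0.1$ and $|H|<3.2$. Hence $\omega\le\rho[(0,s)]\le1.4s$ and $M\le\frac25-\frac s2$.

In both cases $\rho[(0,s)]<\mu$, and
$$
2M+2.16\,\omega^2\le\tfrac45,\quad\text{with strict inequality if }s>0. \tag{4.7}
$$

Since $M>\mu$, there is an interval $I'=(i_1,i_2)\subset I$ with $\rho[(i_1,s)]=\rho[(s,i_2)]=\mu$. It contains $(0,s)\cap I$. The function
$$
q(t)=\frac{\omega}{2\mu}\rho[(i_1,t)]-\int_{i_1}^tm_01_{(0,s)}\rho
$$
vanishes at both ends of $I'$. For $t\le s$, the last integral lies between $0$ and $\frac\omega\mu\rho[(i_1,t)]$, because $m_01_{(0,s)}$ is nondecreasing on $(i_1,s)$. Applying (4.1) to $\rho1_{I'}$ on each side of $s$, we get $|q|\le\frac\omega2\rho$ on $I'$. Integration by parts gives
$$
2\int_0^sm_0\eta\rho\le\omega\int_{I'}\Big(\frac\eta\mu+|\eta'|\Big)\rho .
$$
Insert this in $X$ and maximize pointwise in $\eta$ and $\eta'$. Using $\frac23\le m_0\le1$, $\omega\le\mu$, and $\rho[S\setminus(0,s)]\le A$, we obtain
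$$
X\le\tfrac9{16}\big(\mu^{-1}+2\mu\big)\omega^2+\tfrac32A\le2.16\,\omega^2+\tfrac32A .
$$
With (4.6) and (4.7) this yields $2Q+X\le\frac45+\frac72A$, and (4.5) follows.

Equality requires $s=0$, $A=0$, and $M=\frac25$. Then $K_\pm(0,H)\ge\frac25$ forces $H=0$. Thus $\rho\le1$, and $M=\frac25$ forces $\rho=1$ on $(-1,1)$. Finally $S$ is null, so $\eta=0$. ∎

### 4.3. Positive layer width

We now show that the inequality persists for $\varsigma>0$ with no error term. Extend $\tilde k$ by zero and define
$$
f_+(t)=\frac{\tilde k(\max(t,0))}{\int_0^{t_+}\tilde k},\qquad f_-(t)=\frac{\tilde k(\min(t,0))}{\int_{t_-}^0\tilde k},\qquad
f(u,t)=\begin{cases}f_+(t),&u>0,\\-f_-(t),&u\le0.\end{cases}
$$
Then $f_\pm(t)\to\frac52F(\pm t)$ uniformly.

**Proposition 4.3.** *There is $\delta_1=\delta_1(p)\in(0,1)$ such that the following holds for $\varsigma\le\delta_1$. Let $(I,\rho)$ be a needle in $(t_-,t_+)$. Let $u\in H^1_{\rm loc}(I;[-1,1])$ be such that $f=f(u(t),t)$ satisfies* (4.4). *Then for every nonnegative Lipschitz function $\eta$,*
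$$
\mathcal D:=\int_I\Big(\mathcal M(u)-\tilde k-\Lambda(u,t)-(1+\delta_1)m|u-U|\eta+m\big(\eta^2+\tfrac12\eta'^2\big)\Big)\rho\,dt\ge0 .
$$

*Proof.* Otherwise there is a sequence of such data with $\varsigma\le\delta_1\to0$ and $\mathcal D<0$. We omit the index and normalize $\rho[I]=2$. Let $\Gamma(u)=\int_0^uP$. As in [14], we use $\mathcal M(u)\ge|\Gamma(u)'|$.

*Step 1: Compactness.* Where $t$ is outside the layer and $uU\ge0$,
$$
\Lambda+(u-U)^2\le C|u-U|\le C\varepsilon\mathcal M(u). \tag{4.8}
$$
Everywhere else $|f|\ge c$. Since also $\tilde k\le C|f|$, the inequality $\mathcal D<0$ and (4.4) give
$$
\int_I\big(\mathcal M(u)+\eta^2+\eta'^2\big)\rho\le C\int_I|f|\rho\le C\mu_0,\qquad \mu_0:=\min\{\rho[u>0],\rho[u\le0]\}>0 .
$$
By (4.1), any set $E$ satisfies $\operatorname{Per}_\rho E\ge\frac12\|\rho\|_\infty\min\{\rho[E],\rho[E^c]\}$. We apply this to $\{u>z\}$ for $|z|<\frac12$, and use $\mathcal M\ge c/\varepsilon$ on $\{|u|\le\frac12\}$. The coarea formula then gives
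$$
\int_I\mathcal M(u)\rho\ge c\min\{\|\rho\|_\infty,1/\varepsilon\}\,\mu_0 .
$$
Thus $\|\rho\|_\infty\le C$.

Along a subsequence, $\rho$ converges in $L^1$ to a log-concave weight of mass 2, and locally uniformly inside its support. There $\eta$ converges weakly in $H^1_{\rm loc}$, and $u$ converges in $L^1_{\rm loc}$ to $2\cdot1_E-1$ for some set $E$. The lower limit of $\int\mathcal M\rho$ is at least $\frac{16}{15}$ times the weighted perimeter of $E$. The rest of the integrand of $\mathcal D$ is bounded below, and its integral is lower semicontinuous. Condition (4.4) passes to the limit.

The limit is therefore an equality case of Lemma 4.2. We conclude that
$$
\rho\to1\ \text{locally uniformly on }(-1,1),\qquad u\to\operatorname{sign}t\ \text{in }L^1_{\rm loc},\qquad\int_I\mathcal M(u)\rho\to\tfrac{16}{15}. \tag{4.9}
$$

*Step 2: The small quantities.* Renormalize so that $\rho(0)=1$, and let $H$ be a supergradient of $\log\rho$ at $0$. Choose $s\to0$ with $u(s)=0$. Let $D$ be as in Lemma 3.2, and put
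$$
\Theta=\int_{t_-}^{t_+}\tilde k\,(e^{Ht}-\rho)\,dt\ge0,\qquad D_1=\int_{|t|>1/4}\mathcal M(u)\rho,\qquad\Sigma=s^2+H^2+\Theta+D+D_1 .
$$
By (4.9), $H$ and $\Theta$ tend to zero. Every neighborhood of $0$ carries energy at least $\frac{16}{15}-o(1)$, so $D_1\to0$ and $u(\pm\frac12)\to\pm1$. The identity
$$
\mathcal M(u)=\frac{(\varepsilon u'-P(u))^2}{2\varepsilon}+\Gamma(u)' \tag{4.10}
$$
then shows that $D\to0$. Hence Lemma 3.2 applies.

The function $Ht-\log\rho$ is convex, nonnegative, and zero at $0$. By monotonicity its values at $\pm\frac34$ are at most $C\Theta$. Its derivative on $I_0$ is therefore $O(\Theta)$, and
$$
|\rho'|\le C(|H|+\Theta),\qquad\rho(t)\ge1+Ht-C\Theta|t|\qquad\text{on }I_0. \tag{4.11}
$$

*Step 3: The region outside $I_0$.* Suppose that $u$ has a first zero $s_1>\frac12$. Log-concavity gives $\rho\ge c\rho(s_1)$ on $[\frac12,s_1]$, so $D_1\ge c\rho(s_1)$. Hence $\rho(s_1)\to0$ and $s_1\to1$. Beyond $s_1$ we have $\rho\le2\rho(s_1)$. By (4.4),
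$$
\rho\big[\{u\le0\}\cap\{t>\tfrac12\}\big]\le C\int_{s_1}^{t_+}f_+\rho=o(D_1).
$$
The same argument applies for $t<-\frac12$. Together with (4.8), this shows that the terms of $\mathcal D$ containing $\Lambda$ or $\eta$ contribute at least $-o(D_1)$ outside $I_0$.

*Step 4: The balance condition.* By Lemma 3.2 and Step 3, the sets $\{u>0\}$ and $\{t>s\}$ differ by a set of weight at most $C\varepsilon\sqrt D+o(D_1)$. In $\int f\rho=0$ we first replace one set by the other. We then replace $\rho$ by $e^{Ht}$, at a cost $O(\Theta)$. Expanding with (4.2), and recalling the normalization of $f_\pm$, we find
$$
s=\tfrac{13}{120}H+o(\sqrt\Sigma). \tag{4.12}
$$

*Step 5: Expansion of $\mathcal D$.* Let $\chi$ be a cutoff function equal to 1 for $|t|\le\frac18$ and to 0 for $|t|\ge\frac14$. By (4.10),
$$
\int\mathcal M(u)\rho\ge c(D+D_1)+\int\varepsilon U_s'^2\rho-\int(\chi\rho)'\big(\Gamma(u)-\Gamma(U_s)\big).
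$$
On the support of $\chi'$ we have $|u-U_s|\le C\Lambda_0(u,t-s)$. So the last integral is $o(\Sigma)$, by Lemma 3.2 and (4.11). Further, by (4.11) and (4.2),
$$
\int\varepsilon U_s'^2\rho\ge\sigma+\sigma Hs+H\!\int t\,\varepsilon U'^2-o(\Theta),\qquad
\int\tilde k\rho=\sigma+H\!\int t\tilde k+\big(\tfrac{19}{315}+o(1)\big)H^2-\Theta .
$$
The constant and linear terms cancel exactly, by (3.5).

For the term $\Lambda$, the bound $\psi'\le\frac23+o(1)$ gives $\Lambda\le(\frac23+o(1))\Lambda_0$. We have
$$
\Lambda_0(u,t)=\Lambda_0(U_s,t)+\Lambda_0(u,t-s)-s(u-U_s),\qquad\int_{I_0}\Lambda_0(U_s,t)\,dt=s^2 .
$$
Hence $\int_{I_0}\Lambda\rho\le\frac23s^2+o(\Sigma)$.

For the terms with $\eta$ we use
$$
\sup_{I_0}\eta^2\le\int_{I_0}(2\eta^2+\eta'^2)\le(3+o(1))\int_{I_0}m\big(\eta^2+\tfrac12\eta'^2\big)\rho,\qquad\int_{I_0}|u-U|\le2|s|+C\varepsilon\sqrt D .
$$
Since $m\le1+o(1)$, these terms contribute at least $-3s^2-o(\Sigma)$ on $I_0$. Altogether,
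$$
\mathcal D\ge c(D+D_1)+\Theta+\tfrac{16}{15}Hs-\tfrac{19}{315}H^2-\tfrac{11}3s^2-o(\Sigma).
$$
By (4.12), the quadratic expression equals, up to $o(\Sigma)$,
$$
\Big(\tfrac{128}{13}-\tfrac{19}{315}\big(\tfrac{120}{13}\big)^2-\tfrac{11}3\Big)s^2\ge s^2 .
$$
Thus $\mathcal D\ge(c-o(1))\Sigma\ge0$, a contradiction. ∎

## 5. An estimate for the eikonal equation

Proposition 4.3 contains $\tilde k$ in place of $k$. The following result controls the difference. What matters is that the right-hand side is quadratic and that the constant does not depend on the torus.

**Proposition 5.1.** *Let $v$ be a Lipschitz function on a flat $n$-dimensional torus with $|\nabla v|^2+v^2=1$ a.e. Then*
$$
\Big|\int v(1-v^2)\,dx\Big|\le C_n\|\Delta v+v\|_{H^{-1}}^2 .
$$
*If $\Delta v+v=0$, then $v$ is a plane wave $\cos(\nu\cdot x+x_0)$ with $|\nu|=1$.*

*Proof.* Constants depend only on $n$. Put $\mathcal E=\|\Delta v+v\|^2_{H^{-1}}$.

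*Step 1: Rigidity* (cf. [3]). Suppose that $\Delta w+w=0$ and $|\nabla w|^2+w^2=1$ on a ball. Then $w$ is analytic and nonconstant. Where $|w|<1$, the function $\phi=\arccos w$ satisfies $|\nabla\phi|=1$ and $\Delta\phi=0$. Hence $2|D^2\phi|^2=\Delta|\nabla\phi|^2=0$. By analyticity, $w$ is a plane wave. This proves the last assertion.

*Step 2: Smoothing.* Let $w$ be obtained from $v$ by a fixed smooth, radial, compactly supported Fourier multiplier that equals 1 on the ball of radius 2. All derivatives of $w$ are bounded, and $\xi=w-v$ satisfies $\|\xi\|_{H^1}^2\le C\mathcal E$. The functions
$$
e=\Delta w+w,\qquad q=|\nabla w|^2+w^2-1
$$
have squared $L^2$ norms at most $C\mathcal E$, and their spectra lie in a fixed ball. By Plancherel's theorem and the Sobolev inequality, the uniformly Lipschitz function
$$
\omega(x)=\|e\|_{C^5(B(x,1))}+\|q\|_{C^5(B(x,1))}\qquad\text{satisfies}\qquad\int\omega^2\le C\mathcal E. \tag{5.1}
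$$
By Step 1 and compactness, $w$ is as close as we wish to a plane wave in $C^3(B(x,1))$ if $\omega(x)\le\omega_0$ and $\omega_0$ is small.

*Step 3: A line field.* On such a ball, the symmetric matrix $N=\nabla w\otimes\nabla w-wD^2w$ is close to an orthogonal projection of rank one. Its leading unit eigenvector $\nu$ is defined up to sign and has bounded derivatives. Write $\nabla w=\mu\nu+\pi$ with $\pi\perp\nu$. The identity
$$
(N-\mathrm{Id})\nabla w=q\nabla w-\tfrac12w\nabla q
$$
gives $\pi=O(\omega(x))$ in $C^4(B(x,1))$.

The function $\mu$ is close to a sine wave, so $|\mu|+|\nabla\mu|\ge\frac12$. A smooth multiple of $\mu$ can therefore be divided by $\mu$, with the loss of one derivative, on a smaller ball. (Use $\mu$ as a coordinate near its zeros.) Differentiating $\mu^2+w^2=1+q-|\pi|^2$ and dividing by $\mu$, we obtain in $C^2(B(x,\frac12))$
$$
\nabla\mu=-w\nu+O(\omega(x)),\qquad D^2w=-w\,\nu\otimes\nu+\mu\nabla\nu+O(\omega(x)). \tag{5.2}
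$$
Take the antisymmetric part and the trace of the second relation, and divide by $\mu$ again. This gives
$$
|\nabla\nu-\nabla\nu^{T}|+|\operatorname{div}\nu|\le C\omega\qquad\text{on }\{\omega\le\omega_0\}. \tag{5.3}
$$

*Step 4: A null Lagrangian.* Let $\chi=\min\{1,(2-2\omega/\omega_0)_+\}$. Then $1-\chi+|\nabla\chi|\le C\omega^2$. The field
$$
X=(\nu\cdot\nabla)\nu-(\operatorname{div}\nu)\nu
$$
does not depend on the sign of $\nu$. Its divergence $\operatorname{tr}((\nabla\nu)^2)-(\operatorname{div}\nu)^2$ is the saddle-splay term of liquid crystal theory [10]. Since $\int\chi\operatorname{div}X=O(\mathcal E)$, estimate (5.3) yields
$$
\int\chi|\nabla\nu|^2\le C\mathcal E .
$$
Consequently
$$
\int\chi(1-w^2)\nabla w\cdot X=-\int\big(w-\tfrac13w^3\big)\operatorname{div}(\chi X)=O(\mathcal E).
$$
Here $\nabla w\cdot X=\pi\cdot(\nu\cdot\nabla)\nu-\mu\operatorname{div}\nu$ and $1-w^2=\mu^2+O(\omega)$. Thus $\int\chi\mu^3\operatorname{div}\nu=O(\mathcal E)$.

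From $\nabla w=\mu\nu+\pi$, $\pi\cdot\nu=0$, and (5.2) we have
$$
|\nabla w|^2\Delta w-D^2w(\nabla w,\nabla w)=\mu^3\operatorname{div}\nu+\mu^2\operatorname{div}\pi+O(\omega^2+|\nabla\nu|^2).
$$
Since $\pi\cdot\nabla\mu=O(\omega^2)$, integration by parts gives $\int\chi\mu^2\operatorname{div}\pi=O(\mathcal E)$. The integral of the left-hand side over the torus equals $\frac32\int|\nabla w|^2\Delta w$. Hence
$$
\int|\nabla w|^2\Delta w=O(\mathcal E). \tag{5.4}
$$

*Step 5: Return to $v$.* Using $|\nabla w|^2=1-w^2+q$ and integrating by parts,
$$
\int|\nabla w|^2\Delta w=2\int w(1-w^2)+\int wq+O(\mathcal E).
$$
The first term on the right equals $2\int v(1-v^2)+2\int(1-3v^2)\xi+O(\mathcal E)$. For the second, test $\Delta v+v$ with $v\xi$ to get
$$
\int wq=2\int\big(v\nabla v\cdot\nabla\xi+v^2\xi\big)+O(\mathcal E)=2\int(3v^2-1)\xi+O(\mathcal E).
$$
The terms linear in $\xi$ cancel, and (5.4) gives the claim. ∎

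## 6. Global optimality

Let $\hat u$ be admissible for (3.1), with state $y$. Put $u=\max(\hat u,-1)$ and $u^\flat=u-\hat u\ge0$. Unless stated otherwise, constants depend only on $n$ and $p$.

### 6.1. Decomposition into needles

We use the following case of [13, Theorems 1.4 and 1.5 and Lemma 2.4].

**Theorem 6.1** (Klartag). *Let $f\in L^1(\mathbb T)$ have mean zero, and let $d$ maximize $\int fd$ among 1-Lipschitz functions. Then there is a measurable set $\mathcal S$ such that $f=0$ a.e. off $\mathcal S$ and $|\nabla d|=1$ on $\mathcal S$. On $\mathcal S$ the relation $|d(x)-d(x')|=\operatorname{dist}(x,x')$ is an equivalence relation. Its classes are open geodesic segments, along which $t=d$ is an arclength parameter. Lebesgue measure on $\mathcal S$ disintegrates into measures $\rho(t)\,dt$ on these segments. For almost every segment, $\rho$ is positive and log-concave, and $\int f\rho\,dt=0$.*

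Almost every segment also satisfies the inequalities in (4.4). Indeed, by Kantorovich duality, an optimal transport plan from the negative part of $f$ to its positive part is concentrated on pairs with $d(x')-d(x)=\operatorname{dist}(x,x')$. It therefore moves mass upward along the segments. So $f$ has a nonnegative integral over the part $\{d>t\}$ of any measurable family of segments. It remains to let $t$ run through the rationals.

We choose $d$ as a minimizer, among 1-Lipschitz functions on $\mathbb T$, of
$$
\int_{\{u>0\}}\int_{d(x)}^\infty f_+(t)\,dt\,dx+\int_{\{u\le0\}}\int_{-\infty}^{d(x)}f_-(t)\,dt\,dx .
$$
Truncation to $[t_-,t_+]$ does not increase this functional. Hence a minimizer with values in $[t_-,t_+]$ exists. Its first-order condition says that $f=f(u,d)$ has mean zero and that $d$ maximizes $\int fd$. Thus Theorem 6.1 applies. From now on, functions of $t$ are evaluated at $t=d(x)$.

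At almost every point off $\mathcal S$, either $d=t_+$ and $u>0$, or $d=t_-$ and $u\le0$. In particular,
$$
|\nabla d|=1\quad\text{a.e. on }\{t_-<d<t_+\}. \tag{6.1}
$$
Off $\mathcal S$ the integrand of $\mathcal D$ is nonnegative, by (4.8). Smooth approximation shows that the restriction of $u$ to almost every segment lies in $H^1_{\rm loc}$, with $|u'|\le|\nabla u|$. Define
$$
\mathcal Q(\xi)=\int_{\mathbb T}m\big(\xi^2+\tfrac12|\nabla\xi|^2\big),\qquad
\mathcal N=\sup\Big\{\int_{\mathbb T}m|u-U|\,\xi:\ \xi\ge0\text{ Lipschitz},\ \mathcal Q(\xi)\le1\Big\}.
$$
We integrate Proposition 4.3 over the segments and optimize over the test function. This gives
$$
\int_{\mathbb T}\big(\mathcal M(u)-\tilde k-\Lambda\big)\ge\tfrac14(1+\delta_1)^2\mathcal N^2. \tag{6.2}
$$

### 6.2. Calibration

Put $\eta=y-Y(d)$ and $\vartheta=\min(|\eta|,R)$.

**Lemma 6.2.** *Let $\varsigma$ be small, depending on $p$. Let $R$ be large, depending on $p$ and $a/b$. Then for all sufficiently small $\alpha$, independently of $\mathbb T$ and $\hat u$,*
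$$
\mathcal J(\hat u)-e_*|\mathbb T|\ge\int_{\mathbb T}\big(\mathcal M(u)-k-\Lambda-m|u-U|\vartheta+(u^\flat)^2\big)+\big(1-\tfrac{\delta_1}2\big)\mathcal Q(\vartheta)+\tfrac14\int_{\{|\eta|>R\}}|\nabla\eta|^2 .
$$

*Proof.* Test the state equation with the Lipschitz function
$$
\Phi=\eta+(m-1)\vartheta\operatorname{sign}\eta-\psi .
$$
Since $W(\hat u)\ge W(u)+cu^\flat$, we obtain $\mathcal J(\hat u)\ge\int\mathcal I$, where
$$
\mathcal I=\mathcal M(u)+Z(u)+\frac c\varepsilon u^\flat+L(y)+\nabla y\cdot\nabla\Phi+(G(y)-\hat u)\Phi .
$$

On $\{|\eta|\le R\}$ we have $\Phi=m\eta-\psi$. Insert
$$
\nabla y=Y'\nabla d+\nabla\eta,\qquad G(y)-\hat u=Y''+\big(G(y)-G(Y)\big)-(u-U)+u^\flat .
$$
Using (6.1), $mY'=\psi'$, (3.2), and (3.4), we find
$$
\mathcal I=e_*+\mathcal M(u)-k-\Lambda-m(u-U)\eta+m|\nabla\eta|^2+m'\eta\,\nabla d\cdot\nabla\eta+\mathcal R+\Big(\frac c\varepsilon+\Phi\Big)u^\flat,
$$
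where
$$
\mathcal R=L(y)-L(Y)-L'(Y)\eta-\psi\big(G(y)-G(Y)-G'(Y)\eta\big)+m\eta\big(G(y)-G(Y)\big).
$$
For fixed $R$ and small $\alpha$, the last term of $\mathcal I$ is at least $(u^\flat)^2$, and $\mathcal R\ge(1-\frac{\delta_1}4)\eta^2$. Moreover,
$$
|m'|\,\vartheta\,|\nabla\eta|\le\frac m2|\nabla\eta|^2+\frac{m'^2}{2m}\vartheta^2,\qquad\Big(1-\frac{\delta_1}2\Big)m+\frac{m'^2}{2m}\le1-\frac{\delta_1}4, \tag{6.3}
$$
the second inequality by (3.3). This proves the required pointwise bound on $\{|\eta|\le R\}$.

On $\{|\eta|>R\}$ we have $\nabla\vartheta=0$ and $\nabla\Phi=\nabla\eta+(m'R\operatorname{sign}\eta-\psi')\nabla d$. Also $|G(y)-\hat u|\le2(b-a)/b$. By (6.3),
$$
\mathcal I-\Big(e_*+\mathcal M(u)+(u^\flat)^2+\big(1-\tfrac{\delta_1}2\big)mR^2+\tfrac14|\nabla\eta|^2\Big)\ge L(y)-\big(1-\tfrac{\delta_1}4\big)R^2-C_1|\eta|,
$$
where $C_1$ depends only on $p$ and $a/b$. Choose $R\ge2(b-a)/b$ so large that
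$$
(x-1)^2\ge\big(1-\tfrac{\delta_1}4\big)R^2+C_1x+1\qquad\text{for }x\ge R .
$$
By (A2), $L(y)\ge c_1y^2$ on the range of all states, with $c_1>0$ independent of $\alpha$. So the right-hand side above is nonnegative for $|\eta|\ge R'$, with $R'$ independent of $\alpha$. For $R<|\eta|<R'$ it is nonnegative for small $\alpha$, because $L\to y^2$ locally uniformly and $|Y|\le1$. Since $k,\Lambda\ge0$, the proof is complete. ∎

### 6.3. Proof of Theorem 2.1

Property (i) holds by construction, since $h\varepsilon$ is a multiple of $\sqrt\alpha$.

*Proof of* (ii). Let
$$
\mathcal E=\mathcal N^2+\int_{\mathbb T}\big(\vartheta^2+|\nabla\eta|^2+(u^\flat)^2\big),\qquad v=V(d),\qquad\varpi=\frac\pi{t_+-t_-}.
$$
The quadratic form $\frac14(1+\delta_1)^2x_1^2-x_1x_2+(1-\frac{\delta_1}2)x_2^2$ is positive definite. We apply this with $x_1=\mathcal N$ and $x_2=\mathcal Q(\vartheta)^{1/2}$. Lemma 6.2, (6.2), and $k=\tilde k+\varkappa\zeta$ then give
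$$
\mathcal J(\hat u)-e_*|\mathbb T|\ge c\,\mathcal E-|\varkappa|\,\Big|\int_{\mathbb T}v(1-v^2)\Big|. \tag{6.4}
$$

By (6.1), $|\nabla v|^2+\varpi^2v^2=\varpi^2$ a.e. The function $B=V'/Y'$ is bounded in $C^1[t_-,t_+]$, and $\nabla v=B(\nabla y-\nabla\eta)$. Let $\xi$ be smooth. Testing the state equation with $B\xi$ and using $(BY')'=-\varpi^2V$, we get
$$
\int\big(\nabla v\cdot\nabla\xi-\varpi^2v\xi\big)=\int B\xi\big(u-U-u^\flat-G(y)+G(Y)\big)-\int\nabla\eta\cdot\nabla(B\xi).
$$
For small $\alpha$ we have $|G(y)-G(Y)|\le\vartheta$, by the choice of $R$. Hence
$$
\|\Delta v+\varpi^2v\|_{H^{-1}}^2\le C\mathcal E. \tag{6.5}
$$
After a dilation by $\varpi=\frac\pi2+o(1)$, Proposition 5.1 bounds the last integral in (6.4) by $C\mathcal E$. Since $\varkappa=o(1)$, there is $\varsigma_0=\varsigma_0(n,p)$ such that, for $\varsigma\le\varsigma_0$ and small $\alpha$,
$$
\mathcal J(\hat u)-e_*|\mathbb T|\ge c\,\mathcal E. \tag{6.6}
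$$
We set $\delta=\varsigma_0/4$. If $|\theta-\frac12|<\delta$, all the smallness conditions hold for $\alpha$ below some $\alpha_0$ that does not depend on the torus.

This proves the inequality in (ii). Equality forces $\mathcal E=0$. Then $\hat u=U(d)$, and $V(d)$ is a plane wave of frequency $\varpi$, by (6.5) and Proposition 5.1. Since $V$ is injective, $\hat u$ is a lamella. Conversely, a lamella has mean cost $e_*$, as shown after (3.4).

*Proof of* (iii). In the scaled variables, the balls in question lie in concentric balls of radius $5r$. Let $w$ be the smoothing of $v$ from section 5. Define $\omega$ as in (5.1), but on balls of radius $5r$ and for the frequency $\varpi$. Put
$$
\omega_1(x)=\omega(x)+\int_{B(x,5r)}\big(|w-v|+u^\flat+|u-U(d)|\big).
$$
Then $\int\omega_1^2\le C_r\mathcal E$. For the last summand this follows by duality from the definition of $\mathcal N$, after majorizing the indicator function of the ball by a smooth bump function.

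If $\omega_1(x)$ is small, compactness shows that $w$ is close to a plane wave $V(d^*)$ on $B(x,5r)$. Here $d^*$ is a one-dimensional sawtooth function of slope $\pm1$, and $U(d^*)$ is a lamella. It follows that $d$ is close to $d^*$ in measure. Since $U$ is monotone and $|U|\le1$, for every $s\in(0,1)$ we have
$$
\int_{B(x,5r)}|U(d)-U(d^*)|\le2\,\big|B(x,5r)\cap\{|d-d^*|>s\}\big|+C_rs,
$$
uniformly in $\varepsilon$. The exceptional set is therefore contained in $\{\omega_1\ge c_2\}$ for some $c_2>0$ independent of $\alpha$, $\mathbb T$, and $\hat u$. Chebyshev's inequality and (6.6) give (iii).

*Proof of* (iv). Part (ii) holds for every fixed point in Lemma 3.1. Comparing two of them shows that they have the same mean cost, and hence generate the same lamellae. If $\alpha_i\to\alpha\in(0,\alpha_0)$, the corresponding fixed points converge along a subsequence to a fixed point for $\alpha$. Thus $\lambda_\alpha$ is continuous.

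As $\alpha\to0$, every limit of solutions of (3.2) satisfies
$$
-Y''=\operatorname{sign}t-(2\theta-1),\qquad-\psi''=2Y,
$$
with Neumann conditions at $t_\pm$. Hence $t_+=\theta(t_+-t_-)$, $\int Y=0$, and $4\int Y^2=\int k=\frac{16}{15}$. With $\lambda=2(t_+-t_-)$, Parseval's identity shows that the mean of $Y^2$ is
$$
\sum_{j\ne0}\frac{4\sin^2(\pi j\theta)}{\pi^2j^2}\Big(\frac\lambda{2\pi j}\Big)^4=4B_\theta\lambda^4 .
$$
Therefore $\lambda^5=2/(15B_\theta)$, and the limit of $e_*$ is $\frac52\cdot\frac{16}{15}\lambda^{-1}$. Undoing the scaling gives (iv). ∎

### 6.4. Proof of Corollary 2.2

Even reflection maps a control on the box, together with its state, to an admissible pair on the torus with sides $2l_i$. The mean cost is unchanged. If $l_i$ is a multiple of $\lambda_\alpha/2$, then $u_\alpha(x_i)$ is even with respect to all faces and attains the lower bound. The first claim of (a) now follows from Theorem 2.1(ii).

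By Theorem 2.1(iv), for all large $k$ there is $\alpha_k$ with $\lambda_{\alpha_k}=2l_1/k$, and $\alpha_k\sim Ck^{-10}$. This completes (a).

For small $\alpha$, choose $k$ with $\alpha_k\ge\alpha$ and $\alpha_k/\alpha\to1$. Then
$$
j_\alpha|\Omega|\le\min J_\alpha\le\min J_{\alpha_k}=j_{\alpha_k}|\Omega|=j_\alpha|\Omega|+o(\alpha^{2/5}).
$$
Theorem 2.1(iii) gives the rest of (b). ∎

*Remark 6.3.* The number $\delta$ comes from compactness arguments, and we have no explicit value for it. The full range of $\theta$ for which lamellae are optimal remains open. For $\theta$ near 0 or 1 we expect droplets instead. When the period does not fit the domain, our results describe the minimizers only approximately.
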